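# Two-Sided Bounds on the Bayes Risk of Sparse-View CT, and Optimality of Plug-and-Play Reconstruction When They Meet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest mean square error that any method can achieve in sparse-view computed tomography (CT). The views are parallel and equally spaced, and their number is proportional to the image width, which tends to infinity. The projection model is band-limited, with Gaussian noise that is white after ramp weighting. In each of finitely many tissues, the image is an arbitrary square-integrable finite-range function of independent random variables. For all but countably many noise levels, we prove that the Bayes risk lies between the Gaussian denoising errors at the least and the greatest solution of an explicit fixed-point equation. The lower bound holds for all estimators, and a plug-and-play method with local denoisers approaches the upper bound. When the solution is unique, this determines the limiting Bayes risk and shows that plug-and-play reconstruction is optimal. We prove uniqueness and optimality for log-concave image laws at every positive noise level and sampling ratio. For independent sparse pixels with density $p$ and log-concave amplitudes, a sampling ratio of order $p\log(1/p)$ gives stable reconstruction that is optimal to leading order at small noise.

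**AMS subject classifications:** 94A08, 44A12, 62C10, 60G60

**Key words:** Computed tomography, sparse-view reconstruction, Bayes risk, plug-and-play, state evolution.

## 1 Introduction

Taking fewer projections is a direct way to lower the radiation dose of a CT scan. The missing views produce streaks, which must be removed with prior knowledge of the image. The data have the form
$$f=Ru+\sigma\zeta, \tag{1.1}$$
where $u$ is the image, $R$ is the system matrix and $\zeta$ is standard Gaussian noise.

Plug-and-play (PnP) methods [24] supply the prior knowledge through a Gaussian denoiser. Wei, Li, Shen and Zeng [25] designed such a method, DeepSPIM, in which a semi-proximal term turns the image update into a denoising step. In their experiments it outperformed networks built for CT, and they proposed a sinogram prior as the next improvement. This raises the question of how much improvement is possible at all. The answer is governed by the Bayes risk, that is, the error of the posterior mean $\mathbb E[u\mid f]$. Two lines of work bear on it.

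The first line concerns the CT matrix. Jørgensen and Sidky [14] observed sharp recovery transitions numerically. Petra and Schnörr [20] analyzed discrete tomography from a few directions. Alberti *et al.* [1] proved stable recovery from random angles whose number is proportional to the sparsity, up to logarithms. Stefanov [23] described angular aliasing as a frequency-dependent displacement.

The second line comes from high-dimensional statistics. The Bayes risk is known for matrices with independent Gaussian entries [2, 22], and for rotationally invariant matrices under a high-temperature condition [15]. Orthogonal and vector approximate message passing [16, 21] have an exact error recursion for rotationally invariant matrices, also with plug-in denoisers [6]. Millard *et al.* [17] proposed a colored-noise version for Fourier sampling. Dudeja, Sen and Lu [4] proved universality of regularized least squares for nearly deterministic matrices. Gorini *et al.* [7] found the limiting dynamics of entrywise polynomial iterations for certain deterministic matrices. Optimality within classes of iterative algorithms is proved for random matrices in [3, 18].

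These results do not give the Bayes risk of CT. The CT matrix is deterministic, so one cannot average over it, and the analysis of a class of algorithms says nothing about estimators outside that class. For sparse tree-like matrices, a lower bound follows by revealing the boundary of a large neighborhood [9]. That argument is unavailable here, since every pixel interacts directly with a positive fraction of the image.

We obtain the following results for the model of Section 2.

- The error of every estimator is bounded below through the least solution of a fixed-point equation. No convexity, smoothness or high-temperature condition is needed.
- A PnP method approaches the error given by the greatest solution. If the two solutions agree, and the noise level is outside a countable set, no other method has a smaller limiting error. This includes methods with sinogram priors.
- The bounds agree for log-concave images. They agree to leading order at small noise for a class of sparse images with sufficiently many views.

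The lower bound is the main result. It uses a probabilistic counterpart of the semi-proximal term in [25], namely the noise splitting of Figueiredo and Nowak [5].

Section 2 gives the model, the method and the general theorems. Section 3 treats the two image classes, and Section 4 concludes. The proofs are in Appendix A.

## 2 Method

### 2.1 CT reconstruction model

Let $\Omega\subset\mathbb R^2$ be a bounded open set of area one whose boundary has measure zero. The pixels form the set $\Omega_N=\mathbb Z^2\cap N\Omega$. Let $Q=(-\pi,\pi)^2$, with $d\xi$ normalized to total mass one, and put $\hat u(\xi)=\sum_xu_xe^{-ix\cdot\xi}$.

We take $m$ views $\theta_j=j\pi/m$, where $m/N\to\delta\in(0,\infty)$. The operator $R$ computes the parallel projections of the band-limited interpolant of $u$ and applies the square root of the ramp filter. By the Fourier slice theorem,
$$\|Ru\|^2=\frac1{4\pi m}\sum_{j=0}^{m-1}\int_{te_j\in Q}|\hat u(te_j)|^2\,|t|\,dt,\qquad e_j=(\cos\theta_j,\sin\theta_j). \tag{2.1}$$
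Thus $R^{\mathrm T}f$ is the filtered back-projection. In (1.1), $\sigma>0$, and $\zeta$ is standard Gaussian on the range of $R$ and independent of $u$. The Bayes risk is
$$\operatorname{mmse}_N(\sigma)=N^{-2}\,\mathbb E\|u-\mathbb E[u\mid f]\|^2 .$$

As in [23], aliasing displaces a detail of frequency $\xi$ at position $X\in\Omega$ by the multiples of
$$s(\xi)=2\delta\,\operatorname{sgn}(\xi_2)\,\frac{(-\xi_2,\xi_1)}{|\xi|^2}.$$
For a function $c$ on $\Omega\times Q$ and $k\in\mathbb Z$, put $c^{[k]}(X,\xi)=c(X+ks(\xi),\xi)$ if $X+ks(\xi)\in\Omega$, and $c^{[k]}(X,\xi)=0$ otherwise. The number of superposed positions is
$$\ell=\sum_k1^{[k]}\le\bar\ell:=1+\frac{\pi\operatorname{diam}\Omega}{\sqrt2\,\delta}.$$

### 2.2 Assumptions on the image and the Gaussian denoiser

**Assumption 2.1.** The set $\Omega$ is partitioned into finitely many tissues $\Omega^i$ whose boundaries have measure zero. There are an i.i.d. standard Gaussian field $\omega$ on $\mathbb Z^2$, a radius $\rho$, and measurable functions $\Phi_i$ such that
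$$u_x=\Phi_i\big((\omega_{x+h})_{|h|_\infty\le\rho}\big)\quad\text{for }x/N\in\Omega^i,\qquad \mathbb Eu_x^2<\infty .$$

This covers discrete-valued images, convolutional sparse coding models and convolutional generator networks. For $X\in\Omega^i$, let $u^X$ be the stationary field on $\mathbb Z^2$ defined by $\Phi_i$. It has mean $\mu(X)$ and a bounded spectral density $S(X,\xi)$.

Call a measurable function $\tau(X,\xi)$ *admissible* if it is even in $\xi$ and lies between two positive constants. Let $G$ be a centered stationary Gaussian field with spectral density $\tau(X,\cdot)$, independent of $u^X$. The optimal Gaussian denoiser is
$$D_\tau(z)=\mathbb E[u^X\mid u^X+G=z].$$
Let $\mathcal E[\tau](X,\cdot)$ be the spectral density of its error, and define
$$\mathcal V[\tau]=\frac{\tau\,\mathcal E[\tau]}{\tau-\mathcal E[\tau]},\qquad \Psi_\sigma[\tau]=\sigma^2+\sum_{k\ne0}\mathcal V[\tau]^{[k]}. \tag{2.2}$$
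The image law enters $\Psi_\sigma$ only through $\mathcal E$, and the scanner only through the displacements.

**Lemma 2.1.** *The maps $\mathcal E$ and $\mathcal V$ are nondecreasing, and $0\le\mathcal V\le S$. The equation $\tau=\Psi_\sigma[\tau]$ has a least solution $\tau_\sigma^-$ and a greatest solution $\tau_\sigma^+$. The sequence*
$$\tau_1=\sigma^2+\sum_{k\ne0}S^{[k]},\qquad \tau_{t+1}=\Psi_\sigma[\tau_t] \tag{2.3}$$
*decreases to $\tau^+_\sigma$, and $\mathcal E[\tau_t]$ decreases to $\mathcal E[\tau_\sigma^+]$. The solution $\tau^-_\sigma$ is nondecreasing in $\sigma$.*

We write
$$M^\pm(\sigma)=\iint_{\Omega\times Q}\mathcal E[\tau_\sigma^\pm]\,dX\,d\xi .$$

### 2.3 The plug-and-play method

Let $q_t=\mathcal E[\tau_t]/\tau_t$, regarded at each position as a convolution filter. The corrected denoiser
$$\widetilde D_t(z)=\mu+(1-q_t)^{-1}\big(D_{\tau_t}(z)-\mu-q_t(z-\mu)\big)$$
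is a frequency-dependent form of the correction in [16, 17, 21].

**Algorithm 1.** Corrected PnP reconstruction.

1. Set $u^0_x=\mu(x/N)$.
2. For $t=1,\dots,T$, compute $z^t=u^{t-1}+R^{\mathrm T}(f-Ru^{t-1})$ and $u^t=\widetilde D_t(z^t)$.
3. Return $u^{\rm out}=D_{\tau_T}(z^T)$.

Like DeepSPIM, this method solves no linear system involving $R$. On a finite image we implement the denoisers by *local maps*. A local map sends fields $w^1,\dots,w^n$, extended by zero, to the field
$$x\mapsto\Theta\big(x/N,(w^i_{x+h})_{i\le n,\,|h|_\infty\le L}\big),$$
where $\Theta$ is Lipschitz and $\Theta,L$ do not depend on $N$.

### 2.4 Theoretical results

Assumption 2.1 is in force from now on.

**Theorem 2.1.** *For every $T$ and $\eta>0$, the denoisers in Algorithm 1 can be replaced by local maps so that $N^{-2}\mathbb E\|u^{\rm out}-u\|^2$ converges to a number within $\eta$ of $\iint\mathcal E[\tau_T]$.*

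The proof is given in Appendix A.4. The next theorem places no restriction on the estimator.

**Theorem 2.2.** *For all $0<\sigma'<\sigma$,*
$$\liminf_{N\to\infty}\operatorname{mmse}_N(\sigma)\ge M^-(\sigma').$$

The proof is given in Appendix A.5. We enlarge the data in two different ways, for each of which conditional expectations can be computed in the limit. We then show that the information common to the two enlargements yields a supersolution of the fixed-point equation at noise level $\sigma'$.

Since $M^-$ is monotone, it is continuous outside a countable set. Combining the two theorems with Lemma 2.1 gives the following.

**Theorem 2.3.** *For every $\sigma$ outside a countable set,*
$$M^-(\sigma)\le\liminf_{N\to\infty}\operatorname{mmse}_N(\sigma)\le\limsup_{N\to\infty}\operatorname{mmse}_N(\sigma)\le M^+(\sigma).$$
*If in addition $\tau=\Psi_\sigma[\tau]$ has only one solution, then $\operatorname{mmse}_N(\sigma)\to M^+(\sigma)$. In that case, for every $\eta>0$, Algorithm 1 with suitable $T$ and local denoisers satisfies*
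$$\limsup_{N\to\infty}N^{-2}\,\mathbb E\|u^{\rm out}-\mathbb E[u\mid f]\|^2\le\eta. \tag{2.4}$$

The last assertion holds because the quantity in (2.4) equals the risk of $u^{\rm out}$ minus the Bayes risk.

## 3 Examples

### 3.1 Log-concave images

**Theorem 3.1.** *Let $\sigma_0\ge0$. Suppose that, for every $X$, the sum of $u^X$ and independent white Gaussian noise of variance $\sigma_0^2$ has log-concave finite-dimensional laws. Then for every $\delta>0$ and every $\sigma>\sigma_0$, the fixed point is unique, $\operatorname{mmse}_N(\sigma)\to M^+(\sigma)$, and (2.4) holds. Moreover, $\iint\mathcal E[\tau_t]\to M^+(\sigma)$ geometrically.*

The proof is given in Appendix A.6. One may take $\sigma_0=0$ for finite convolutions of independent Laplace, exponential or uniform variables.

The theorem also covers independent pixels with any law on an interval of length $b$, including binary images. Here one takes $\sigma_0=b/2$, because the scalar posterior variance is at most $b^2/4$.

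For Gaussian images, $\mathcal V=S$, and the limiting risk is
$$\iint\Big(S-\frac{S^2}{\sigma^2+\sum_kS^{[k]}}\Big).$$

### 3.2 Sparse images

**Theorem 3.2.** *Let the pixels be i.i.d., equal to zero with probability $1-p$ and otherwise drawn from a log-concave density. Suppose that $\lambda:=2\bar\ell\,p\log(e/p)<1$. Then $M^+(\sigma)\le\sigma^2/(1-\lambda)$ for all $\sigma>0$, and*
$$\lim_{\sigma\to0}\ \liminf_{N\to\infty}\frac{\operatorname{mmse}_N(\sigma)}{M^+(\sigma)}=1 .$$

The proof is given in Appendix A.7. For small $p$, the hypothesis asks for $O(Np\log(1/p))$ equally spaced views of an image with about $pN^2$ nonzero pixels.

## 4 Conclusion

We have bounded the Bayes risk of equiangular sparse-view CT by two Gaussian denoising errors. When the bounds meet, a PnP method with local image-domain denoisers approximates the posterior mean. Sinogram priors and nonlocal architectures then cannot reduce the limiting error.

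When the equation has several solutions, our bounds do not determine the risk. The results are asymptotic, and they do not quantify the receptive field needed for a given accuracy. They concern Algorithm 1, and we make no optimality claim for DeepSPIM itself. Fan-beam geometry and other noise spectra are not treated.

## Appendix A

**Conventions.** We use probability spaces with a measure-preserving action $T^h$ of $\mathbb Z^2$ and an invariant variable $X$ that is uniform on $\Omega$. A variable $W$ also stands for the field $(T^hW)_h$. All $\sigma$-fields are complete and contain $X$. Independence and Gaussianity are meant conditionally on $X$.

Let $L_0^2=\{W\in L^2:\mathbb E[W\mid X]=0\}$, and define cross-spectra on it by
$$\mathbb E[(T^hW)W'\mid X]=\int e^{ih\cdot\xi}S_{W,W'}(X,\xi)\,d\xi,\qquad S_W=S_{W,W}.$$
They exist by Hermite expansion, since our spaces are generated by Gaussian fields with spectral densities.

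An *elementary symbol* is a finite sum $c=\sum_hb_h(X)e^{ih\cdot\xi}$ with real $b_h\in C_c^\infty(\Omega)$. It acts by $cW=\sum_hb_h(X)T^hW$. By density, this action extends to all $c$ with $c(X,-\xi)=\overline{c(X,\xi)}$ and $|c|^2S_W\in L^1$. We have $S_{cW,W'}=cS_{W,W'}$.

A *module* is a closed subspace of $L^2_0$ that is stable under these filters, and $[W]$ is the module generated by $W$. Orthogonal modules have zero cross-spectra, so they are independent if they are jointly Gaussian. We write $u^\circ=u^X_0-\mu(X)$.

### A.1 Proof of Lemma 2.1

Let $r=u^\circ+G$, where $G$ is independent Gaussian noise with admissible spectrum $\tau$. Let $\mathfrak B$ be a shift-invariant $\sigma$-field for which $r$ is measurable. Put
$$d=u^\circ-\mathbb E[u^\circ\mid\mathfrak B],\qquad\varepsilon=S_d,\qquad q=\varepsilon/\tau.$$
For $\mathfrak B$-measurable $W\in L_0^2$ we have $S_{d,W}=0$, and hence $\varepsilon\le S_{u^\circ-W}$. The Wiener filter gives $q\le S/(S+\tau)$. Also $S_{d,G}=S_{d,r}-S_{d,u^\circ}=-\varepsilon$. Therefore $e=(1-q)^{-1}(\mathbb E[u^\circ\mid\mathfrak B]-qr)$ satisfies
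$$u^\circ-e=\frac{d+qG}{1-q},\qquad S_{e,G}=0,\qquad S_{u^\circ-e}=\frac{\varepsilon\tau}{\tau-\varepsilon}\le S. \tag{A.1}$$

Adding independent noise shows that $\mathcal E$ is monotone. For $\mathcal V$, let $\tau\le\tau'$ and $r'=r+G'$, where $G'$ is independent with spectrum $\tau'-\tau$. Construct $e'$ from $\sigma(r')$ as above. The field $G-(\tau/\tau')(G+G')$ is independent of $(u^\circ,r')$, so $S_{e',G}=0$. With $v'=\mathcal V[\tau']$, the estimator $(\tau e'+v'r)/(\tau+v')$ has error spectrum $\tau v'/(\tau+v')$. This is at least $\mathcal E[\tau]$, which means $\mathcal V[\tau]\le v'$.

Thus $\Psi_\sigma$ is a monotone self-map of the complete lattice $\{\sigma^2\le\tau\le\tau_1\}$, taken modulo null sets. Tarski's theorem gives $\tau_\sigma^\pm$. It also shows that $\tau_\sigma^-\le\tau$ whenever $\Psi_\sigma[\tau]\le\tau$. Applying this at level $\sigma'<\sigma$ to $\tau_\sigma^--\sigma^2+\sigma'^2$ proves monotonicity in $\sigma$.

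The sequence (2.3) decreases to some $\tau\ge\tau_\sigma^+$. A Lipschitz local estimator that is nearly optimal for $\tau$ is nearly as accurate for $\tau_t$ when $t$ is large. Hence $\mathcal E[\tau_t]\downarrow\mathcal E[\tau]$, so $\tau$ is a fixed point and $\tau=\tau_\sigma^+$. ∎

We record two further tools. First, for an observation $P^{1/2}x+Z$ with $Z$ standard Gaussian, the mutual information $I$ and the posterior covariance $C$ satisfy [8, 11]
$$dI=\tfrac12\operatorname{tr}(\mathbb EC\,dP),\qquad d\,\mathbb EC=-\mathbb E[C\,dP\,C]. \tag{A.2}$$

Second, fix $X$ and let $\Lambda$ be a growing square. Let $K_\Lambda(\varphi)$ be the Toeplitz matrix of a bounded real symbol $\varphi$. Szegő's theorem states that $|\Lambda|^{-1}\operatorname{tr}F(K_\Lambda(\varphi))\to\int F(\varphi)\,d\xi$ for continuous $F$. Call a sequence of matrices *small* if they are positive semidefinite with trace $o(|\Lambda|)$. Taking $F(t)=t_+$ gives
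$$K_\Lambda(\varphi)\preceq\text{a small sequence}\quad\Longrightarrow\quad\varphi\le0\ \text{a.e.} \tag{A.3}$$
Let $E_\Lambda(\tau)$ be the error covariance of $u^X_\Lambda$ given $r_\Lambda$. By martingale convergence, $E_\Lambda(\tau)-K_\Lambda(\mathcal E[\tau])$ is small.

### A.2 The system matrix

We work on $\ell^2(\mathbb Z^2)$, where $(T^hw)_x=w_{x+h}$. Let $\Pi$ be the restriction to $\Omega_N$, and let $A=R^{\mathrm T}R$, extended by zero. Let $U$ be the Fourier multiplier $e^{im\vartheta(\xi)}$, where $\vartheta=2|\arg\xi|$. It is real and orthogonal, and $s=\delta\nabla\vartheta$.

For elementary $c$, put $\operatorname{Op}(c)=\sum_hb_h(x/N)T^h$. For sequences of matrices and of random fields, put
$$\|B\|_2^2=\limsup_NN^{-2}\sum_{x\in\Omega_N}\sum_yB_{xy}^2,\qquad \|w\|_2^2=\limsup_NN^{-2}\sum_{x\in\Omega_N}\mathbb Ew_x^2 .$$
Fix $k_0>5\operatorname{diam}\Omega/\delta$. The next lemma is a lattice form of the aliasing expansion in [23].

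**Lemma A.1.**

1. *For $k\ne0$, the entries of $U^k$ tend to zero uniformly.*
2. *For elementary $c,c'$, we have $\|U^k\operatorname{Op}(c)-\operatorname{Op}(c')U^k\|_2=\|c^{[k]}-c'\|_{L^2}$.*
3. *We have $\sup_N\|A\|<\infty$ and $\|A-\sum_{|k|\le k_0}\Pi U^k\Pi\|_2=0$. If $w_x=b(x/N)$ with $b\in C_c^\infty(\Omega)$, then $\|Aw-w\|_2=0$.*

*Proof.* (1) We have $\partial_1^2\arg\xi=2\xi_1\xi_2/|\xi|^4$. On rectangles away from the axes, van der Corput's lemma bounds $\int e^{i(x\cdot\xi+km\vartheta)}d\xi$ by $O(m^{-1/2})$, uniformly in $x$. The rest of $Q$ can be given arbitrarily small measure.

(2) Write $b(X)=\int\beta(\eta)e^{i\eta\cdot X}d\eta$. The Fourier symbol of row $x$ of $U^kb(\cdot/N)$ is
$$\int\beta(\eta)e^{i\eta\cdot x/N}e^{ikm\vartheta(\xi+\eta/N)}d\eta .$$
Its difference from $b(x/N+ks(\xi))e^{ikm\vartheta(\xi)}$ tends to zero boundedly for a.e. $\xi$, uniformly in $x$. Shifts commute with $U$, so Parseval's identity and convergence of Riemann sums give the claim.

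(3) Apply
$$\frac\pi m\sum_{j=0}^{2m-1}|F(\theta_j)|^2\le\int_0^{2\pi}|F|^2+\frac{2\pi}m\int_0^{2\pi}|FF'|$$
to $F(\theta)=\hat u(t\cos\theta,t\sin\theta)$, and integrate against $t\,dt$ over $t\le\sqrt2\pi$. Since $\|\nabla\hat u\|_{L^2}\le CN\|\hat u\|_{L^2}$, this bounds $\|A\|$.

Define $A_\chi$ by inserting an even cutoff $\chi\in C_c^\infty(Q)$, $0\le\chi\le1$, into (2.1). Poisson summation in the angle gives $A_\chi=\sum_k\Pi\chi(D)U^k\Pi$, where $\chi(D)$ is the Fourier multiplier. For $|k|>k_0$, the angular derivative of the phase has size at least $|k|m$. Four integrations by parts show that these terms have total operator norm $o(1)$.

Moreover, $0\preceq A-A_\chi\preceq A$ and $N^{-2}\operatorname{tr}(A-A_\chi)\to\int(1-\chi)$. Hence $\|A-A_\chi\|_2^2\le C\int(1-\chi)$. Letting $\chi\uparrow1$ proves the expansion.

Finally, take $\chi=1$ near zero with very small support. The same integration by parts now removes all $k\ne0$. Since $\hat w$ decays faster than any power of $N$ where $\chi\ne1$, we obtain $\|Aw-w\|_2=0$. ∎

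### A.3 The limit model

A *system of seeds* is a finite family of independent i.i.d. standard Gaussian fields on $\mathbb Z^2$. Below, a finite-image field $w$ means a sequence of random fields on $\Omega_N$, extended by zero. In the limit space, the *hull* $\langle\alpha\rangle$ of a family $\alpha$ is the smallest shift-invariant $\sigma$-field that contains $\alpha$ and whose $L_0^2$ is stable under the operators $\mathbf U_k$ of part (c).

**Proposition A.1.** *For each system of seeds there are a probability space and a linear relation $w\sim W$, read "$w$ has limit $W\in L^2$", with the following properties.*

**(a)** *Every $W$ is a limit, and the relation is closed under approximation in $\|\cdot\|_2$ and $L^2$. If $w\sim W$ and $w'\sim W'$, then $N^{-2}\mathbb E\langle w,w'\rangle\to\mathbb EWW'$. The relation commutes with local maps, and with maps of the seeds of the kind in Assumption 2.1.*

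**(b)** *The limits of the seeds are again independent i.i.d. standard Gaussian fields. Together with an independent Gaussian module $\mathcal G$, they generate the space.*

**(c)** *If $w\sim W\in L^2_0$, then $\Pi U^kw$ has a limit $\mathbf U_kW$. For bounded $c$,*
$$\mathbf U_kc=c^{[k]}\mathbf U_k,\qquad \mathbf U_k\mathbf U_j=1^{[k]}\mathbf U_{k+j}.$$
*If $W,W'\in\mathcal S:=L_0^2\ominus\mathcal G$, then $\mathbf U_kW\in\mathcal G$ for $k\neq0$, and*
$$S_{\mathbf U_kW,\mathbf U_jW'}=1_{k=j}\,S_{W,W'}^{[k]}. \tag{A.4}$$

**(d)** *If $w\sim W$, then $Aw\sim\mathbf AW$. Here $\mathbf A=\sum_k\mathbf U_k$ on $L_0^2$, and $\mathbf A$ fixes functions of $X$. For continuous $F$ and $W\in L_0^2$,*
$$F(A)w\sim F(0)W+\ell^{-1}(F(\ell)-F(0))\mathbf AW.$$

**(e)** *Let $(\alpha,\beta)$ be another system of seeds, possibly depending on $N$. Suppose that its members have limits whose hull is the whole $\sigma$-field. Then $w\sim W$ implies $\mathbb E[w\mid\alpha]\sim\mathbb E[W\mid\langle\alpha\rangle]$.*

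The proof uses the diagram formula for multiple Wiener integrals [12]. It is related to the contraction criterion of [19] and the tree expansions of [7, 13].

*Proof.* **Step 1: kernels.** Let $H$ be the Hilbert space with one basis vector for each seed variable. A kernel of order $d$ is a map $\phi:\mathbb Z^2\to H^{\otimes d}$. Let $I(\phi)_x$ be the multiple Wiener integral of $\phi(x)$. Fix a countable set of profiles $b\in C^\infty_c(\Omega)$ that is dense in $C_0(\Omega)$. Define recursively:

- An *atom* is a shifted seed, or a *streak* $T^hU^k\psi$, where $k\ne0$ and $\psi$ is a source.
- A *monomial* is $b(x/N)\,\phi_1(x)\otimes\cdots\otimes\phi_n(x)$, with $n\ge0$ atoms $\phi_i$.
- A *source* is a monomial with $n\ge2$, or with a single atom that is a seed.

For a tensor, let $\|\cdot\|_*$ be the largest operator norm obtained by splitting its indices into two nonempty groups. For a kernel, the site counts as an index.

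We claim that each atom, and each monomial with $n\ge1$, has $\|\cdot\|_*$ bounded in $N$. This is clear for seeds, and applying $T^hU^k$ to the site index preserves the norm. For a pointwise product $\phi\otimes\psi$, consider the group that does not contain the site. If it has indices of both factors, the matrix is a row restriction of a tensor product. If it has only indices of $\phi$, the norm is at most $\|\phi\|_*\sup_x\|\psi(x)\|$, and symmetrically for $\psi$. In all cases it is at most $\|\phi\|_*\|\psi\|_*$.

Next, for scalars $\gamma_y$,
$$\Big\|\sum_y\gamma_y\,\phi(y)\otimes\psi(y)\Big\|_*\le\|\phi\|_*\|\psi\|_*\sup_y|\gamma_y|. \tag{A.5}$$
To see this, split the indices of $\phi$ as $I_1|I_2$ and those of $\psi$ as $J_1|J_2$. After exchanging the sides if necessary, $I_1$ and $J_2$ are nonempty. The matrix is then the composition of $\psi:J_2\to(y,J_1)$, multiplication by $\gamma_y$, and $\phi:(y,I_2)\to I_1$.

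By (A.5) and Lemma A.1(1), every atom of order at least two satisfies $\sup_x\|\phi(x)\|_*\to0$.

**Step 2: Wick's formula.** Let $F_1,\dots,F_p$ be tensor products of atoms evaluated at arbitrary sites. The diagram formula expresses $\mathbb E\prod_aI(F_a)$ as a sum over pairings of indices, with no pair inside one $F_a$. Each pairing defines a loopless multigraph on the atoms.

A component with at least three atoms contains an atom with two different neighbors. Contracting it with one neighbor gives a tensor of Hilbert norm $o(1)$, by Step 1. The remaining contractions are bounded by Cauchy–Schwarz. Hence, uniformly in the sites,
$$\mathbb E\prod_aI(F_a)=\sum\ \prod_{\{\phi,\phi'\}}\mathbb E[I(\phi)I(\phi')]+o(1). \tag{A.6}$$
The sum runs over pairings of whole atoms with no pair inside one $F_a$. This is the moment formula for Wick products of Gaussian variables.

**Step 3: covariances.** Call a sequence of matrices $K$ with bounded entries *quasi-local* if:

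- each diagonal $x\mapsto K_{x,x+h}$ can be approximated in $\|\cdot\|_2$ by smooth functions of $x/N$;
- $\limsup_NN^{-2}\sum_{x\in\Omega_N}\sup_{|y-x|>L}|K_{xy}|\to0$ as $L\to\infty$.

This property is preserved by sums, entrywise products, uniformly vanishing perturbations, and $\|\cdot\|_2$-limits with bounded entries. We prove two statements by induction on the order:

1. The covariance matrix of two sources is a $\|\cdot\|_2$-limit of matrices $\operatorname{Op}(c)$.
2. The covariance matrix of two atoms is quasi-local.

Kernels of different orders are uncorrelated, and statement 1 is clear in order one. For sources of higher order, (A.6) and the induction hypothesis show that the covariance $K$ is quasi-local.

The rows of $K$ are also bounded in $\ell^1$. Indeed, $\sum_y\gamma_yK_{xy}$ is a finite sum of pairings of a product of two bounded tensors with a tensor of the form (A.5). Consequently
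$$\sum_{|y-x|>L}K_{xy}^2\le C\sup_{|y-x|>L}|K_{xy}|,$$
which proves statement 1. Since $\|\operatorname{Op}(c)\|_2=\|c\|_{L^2}$, the approximating symbols converge to some $\Sigma\in L^2$.

Up to shifts, the corresponding streaks have covariance $U^kKU^{-j}$. By Lemma A.1(2), this matrix is approximated by $\operatorname{Op}(c')U^{k-j}$ with $c'\to\Sigma^{[k]}$. It is therefore quasi-local. Its limiting diagonals are the Fourier coefficients of $\Sigma^{[k]}$ if $k=j$, and zero otherwise. The covariance of a seed and a streak vanishes uniformly by Lemma A.1(1). This proves statement 2.

**Step 4: the limit space.** Given $X$, let the variables $Z_\phi$, indexed by the atoms, be centered and jointly Gaussian with the limiting covariances of Step 3. Shifts of atoms define the action $T^h$. Let $\mathcal G$ be the module generated by the streaks. This gives (b).

To a monomial field assign the Wick product $b(X)\,{:}Z_{\phi_1}\cdots Z_{\phi_n}{:}$. These variables span a dense subspace of $L^2$, and by (A.6) the assignment preserves limiting inner products. Define $\sim$ as the closure of its linear extension. A diagonal argument shows that every $W$ is a limit.

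Let $x$ be uniform on $\Omega_N$. By (A.6), $x/N$ and finitely many atoms at $x$ converge in law, with all moments, to $(X,(Z_\phi))$. Also by (A.6), each monomial field differs by $o(1)$ in $L^2$ from the corresponding Wick polynomial of its atoms. Hence monomial fields converge jointly in law with all moments.

Suppose now that $w^i$ and $w'$ are combinations of monomials. It follows that
$$\|\Theta(x/N,w^1,\dots)-w'\|_2=\|\Theta(X,W^1,\dots)-W'\|_{L^2}.$$
Choosing $W'$ close to $\Theta(X,W^1,\dots)$ proves that local maps commute with $\sim$ on such inputs. The Lipschitz property extends this to all inputs. Square-integrable functions of finitely many seeds are handled by their Hermite expansions. This proves (a).

**Step 5: the operators.** The limits of the sources span $\mathcal S$. For a source $\psi$, the field $\Pi U^kI(\psi)$ has limit $Z_{U^k\psi}$ when $k\neq0$. Step 3 and continuity give (A.4). Computing the spectrum of the difference shows that $\mathbf U_kc=c^{[k]}\mathbf U_k$ on $\mathcal S$.

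Thus $\mathcal G$ is spanned by the $\mathbf U_jW$ with $j\ne0$ and $W=1^{[-j]}W\in\mathcal S$. For such $W$, (A.4) gives $\|\mathbf U_jW\|=\|W\|$. So if $w\sim W$, the field $U^jw$ has energy $o(N^2)$ outside $\Omega_N$. It follows that $\Pi U^k\Pi U^jw\sim\mathbf U_{k+j}W$. This defines $\mathbf U_k$ on $\mathcal G$ and yields the relations in (c).

Monomial fields with $n\geq1$ have bounded covariance operators by Step 1. Lemma A.1(3) therefore gives $Aw\sim\mathbf AW$. By (c), $\ell$ commutes with $\mathbf A$ and $\mathbf A^2=\ell\mathbf A$ on $L_0^2$. Polynomial approximation of $F$ completes (d).

**Step 6: conditional expectations.** Let $\mathcal C(\alpha)$ be the smallest $\|\cdot\|_2$-closed class of fields that contains $\alpha$ and is stable under local maps and under $\Pi U^k$ applied to fields with centered limits. Its members can be approximated by $\alpha$-measurable fields. Their limits form a closed space stable under Lipschitz functions, shifts and the $\mathbf U_k$. That space is exactly $L^2(\langle\alpha\rangle)$. This proves (e) for $W$ in this space.

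Now let $W\perp L^2(\langle\alpha\rangle)$. By hypothesis, $w\in\mathcal C(\alpha,\beta)$. Steps 1–5, applied to the seeds $(\alpha,\beta)$, show that $w$ is approximated by combinations of monomials in those seeds. Conditioning on $\alpha$ keeps the monomials built from $\alpha$ alone and annihilates the others. The former belong to $\mathcal C(\alpha)$, by induction on their construction. Hence $\mathbb E[w\mid\alpha]\in\mathcal C(\alpha)$, and
$$\|\mathbb E[w\mid\alpha]\|_2^2=\lim_N N^{-2}\,\mathbb E\langle w,\mathbb E[w\mid\alpha]\rangle=0.\qquad∎$$

We also need the structure of certain hulls. Divide the seeds into two groups. Let $\mathcal N$ be the module generated by $\mathcal G$ and the second group, and let $P_{\mathcal N}$ be the orthogonal projection onto it. For every submodule $\mathcal M\subset\mathcal N$,
$$W\in L^2(\sigma(\text{first group},\mathcal M))\quad\Longrightarrow\quad P_{\mathcal N}W\in\mathcal M, \tag{A.7}$$
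because $\mathcal N\ominus\mathcal M$ is independent of that $\sigma$-field.

**Lemma A.2.** *Let $\alpha$ be a family of functions of $X$ and the first group. Let $\mathcal Z\subset\mathcal N$ be a module that is stable under all $\mathbf U_k$, and put $\mathfrak A=\langle\alpha,\mathcal Z\rangle$. Let $\mathcal M$ be the closed span of $\mathcal Z$ and all $\mathbf U_ke$ with $k\ne0$ and $e\in L_0^2(\mathfrak A)\cap\mathcal N^\perp$. Then $\mathfrak A=\sigma(\alpha,\mathcal M)$ and $P_{\mathcal N}L^2(\mathfrak A)=\mathcal M$.*

*Proof.* Put $\mathcal M_0=\mathcal Z$ and $\mathcal X_t=L_0^2(\sigma(\alpha,\mathcal M_t))\cap\mathcal N^\perp$. Let $\mathcal M_{t+1}$ be the closed span of $\mathcal Z$ and the $\mathbf U_k\mathcal X_t$ with $k\ne0$. These modules increase and are $\mathfrak A$-measurable.

By (A.7), $L_0^2(\sigma(\alpha,\mathcal M_t))=\mathcal X_t\oplus\mathcal M_t$. By Proposition A.1(c), each $\mathbf U_k$ maps this space into the next one. Hence $\sigma(\alpha,\bigcup_t\mathcal M_t)$ is stable and equals $\mathfrak A$. The assertions follow by taking closures. ∎

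### A.4 Proof of Theorem 2.1

The field $y=R^{\mathrm T}f$ determines $f$. It can be realized as $y=Au+\sigma A^{1/2}\zeta$, where $\zeta$ now denotes a seed. Use the seeds $(\omega,\zeta)$ and put $\mathcal N=[\zeta]\oplus\mathcal G$. Then
$$y\sim\mu+\mathbf Au^\circ+\nu,\qquad\nu=\sigma\ell^{-1/2}\mathbf A\zeta\in\mathcal N,\qquad S_\nu=\sigma^2.$$

Run Algorithm 1 in the limit space. Suppose that $u^{t-1}=\mu+e_{t-1}$ with $e_{t-1}\in L_0^2\cap\mathcal N^\perp$. This holds for $e_0=0$. Then
$$z^t=\mu+u^\circ+G_t,\qquad G_t=\nu+\sum_{k\ne0}\mathbf U_k(u^\circ-e_{t-1})\in\mathcal N.$$
Thus $G_t$ is Gaussian and independent of $u^\circ$. By (A.4), its spectrum is $\sigma^2+\sum_{k\ne0}S^{[k]}_{u^\circ-e_{t-1}}$.

The next iterate $e_t$ is the variable $e$ of (A.1). It is orthogonal to $[G_t]$, and hence to $\mathcal N$ by (A.7). Induction gives $S_{G_t}=\tau_t$, so the final error is $\iint\mathcal E[\tau_T]$.

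Each denoiser can be approximated by a local map in $L^2$ of the law of its ideal input. Choose these approximations from the last step to the first, with each tolerance small compared with the Lipschitz constants already chosen. Proposition A.1(a) and (d) transfer the resulting error to finite images. ∎

### A.5 Proof of Theorem 2.2

**Step 1: two enlargements of the data.** Use five seeds $\omega,\omega',\kappa,g,g'$. Choose $a>0$ with $a^2\max(\bar\ell,\sup_N\|A\|)\le\sigma^2$. Put $B=(a/\sigma)A^{1/2}$ and
$$\zeta=Bg+(I-B^2)^{1/2}g',\qquad\zeta'=(I-B^2)^{1/2}g-Bg'.$$
This is an orthogonal change of seeds. With $r=u+ag$,
$$y=Au+\sigma A^{1/2}\zeta=Ar+\sigma A^{1/2}(I-B^2)^{1/2}g'. \tag{A.8}$$
The first enlargement of $y$ is $(\omega,\zeta)$.

For the second, call a site $x$ *marked* if $\kappa_x>\kappa_z$ whenever $0<|z-x|_\infty\le2\rho$. The squares $\Delta_x=\{z:|z-x|_\infty\le\rho\}$ around marked sites are disjoint. Condition on $\kappa$ and on $\omega$ at the unmarked sites. The vectors $(r_{\Delta_x},\omega_x)$, for marked $x$, are then independent and have positive densities.

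Apply successive conditional quantile transforms to each vector, treating $\omega_x$ last. This maps it bijectively to a standard Gaussian vector $(\tilde g_{\Delta_x},\tilde\omega_x)$. Put $\tilde g=g$ outside the squares, and define
$$(\alpha'_x,\beta_x)=\begin{cases}(\omega'_x,\tilde\omega_x),&x\text{ marked},\\(\omega_x,\omega'_x),&x\text{ unmarked},\end{cases}\qquad\alpha=(\kappa,\tilde g,\alpha').$$
Then $(\alpha,\beta,g')$ is a system of seeds. The field $r$ is a function of $\alpha$. In turn, $\alpha$ is a function of $\kappa,\omega',r$ and the unmarked values of $\omega$.

This change of seeds and its inverse have finite range. Apart from $o(N^2)$ sites, they depend on position only through the tissue. So the same formulas hold in the limit space. By (A.8), the second enlargement of $y$ is $(\alpha,g')$.

In the limit space put
$$\mathfrak A_1=\langle\omega,\zeta\rangle,\quad\mathfrak A_2=\langle\alpha,g'\rangle,\quad\mathfrak A=\mathfrak A_1\cap\mathfrak A_2,\quad d=u^\circ-\mathbb E[u^\circ\mid\mathfrak A],\quad\varepsilon=S_d .$$
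The variable $d$ lies in the closure of $L^2(\mathfrak A_1)^\perp+L^2(\mathfrak A_2)^\perp$. Let $w\sim d$. Proposition A.1(e), applied to both enlargements, gives $\|\mathbb E[w\mid y]\|_2=0$. Hence
$$\mathbb Ed^2=\lim_N N^{-2}\mathbb E\langle u,w\rangle=\lim_N N^{-2}\mathbb E\langle u-\mathbb E[u\mid y],w\rangle.$$
By Cauchy–Schwarz,
$$\liminf_N\operatorname{mmse}_N(\sigma)\ge\iint\varepsilon. \tag{A.9}$$
The remaining steps take place in the limit space.

**Step 2: the effective noise.** Put $\mathcal N'=[g']\oplus\mathcal G$ and $\mathcal N=[g]\oplus\mathcal N'$. Let $\mathcal Z_1$ be the module generated by all $\mathbf U_k\zeta$, and $\mathcal Z_2$ the module generated by all $\mathbf U_kg'$. Lemma A.2, applied with $\mathcal N$ and with $\mathcal N'$, gives
$$\mathfrak A_1=\sigma(\omega,\mathcal M_1),\quad\mathcal M_1\subset\mathcal N,\qquad\mathfrak A_2=\sigma(\alpha,\mathcal M_2),\quad\mathcal M_2\subset\mathcal N'.$$
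The limit of the noise in (A.8) is
$$\nu=a\mathbf Ag+(\sigma^2/\ell-a^2)^{1/2}\mathbf Ag'.$$
It satisfies $S_\nu=\sigma^2$, $\mathbf U_k\nu=1^{[k]}\nu$ and $\nu-ag\in\mathcal N'$.

Let $e_*$ be the projection of $u^\circ$ onto $\mathcal X=L_0^2(\mathfrak A)\cap\mathcal N^\perp$, and let $v=S_{u^\circ-e_*}\le S$. Define
$$G=\nu+\sum_{k\ne0}\mathbf U_k(u^\circ-e_*),\qquad\tau=S_G=\sigma^2+\sum_{k\ne0}v^{[k]}. \tag{A.10}$$
By (A.8), $\mathbf Au^\circ+\nu$ is $\mathfrak A$-measurable. So is
$$r_*:=u^\circ+G=\mathbf Au^\circ+\nu-\sum_{k\ne0}\mathbf U_ke_*.$$
Since $u^\circ$ is $\mathfrak A_1$-measurable, $G\in\mathcal M_1$. Since $u^\circ+ag$ is $\mathfrak A_2$-measurable, $G-ag\in\mathcal M_2$.

**Step 3: $G$ is orthogonal to $\mathcal M_0:=\mathcal M_1\cap\mathcal M_2$.** Let $Z\in\mathcal M_0$. By Lemma A.2 and (A.4),
$$Z=z+\sum_{k\ne0}\mathbf U_ke_k,\qquad z\in\mathcal Z_1,\quad e_k=1^{[-k]}e_k\in L_0^2(\mathfrak A_1)\cap\mathcal N^\perp .$$
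We have $g=B\zeta+(I-B^2)^{1/2}\zeta'$, where $\zeta'$ is independent of $\zeta$ and $B\zeta\sim a\sigma^{-2}\nu$. Therefore
$$S_{z,\mathbf U_kg}=a\sigma^{-2}\,1^{[k]}S_{z,\nu}\qquad(k\in\mathbb Z).$$
Both $Z$ and the $\mathbf U_ke_k$ lie in $\mathcal N'$, so $S_{z,g}=0$. It follows that $S_{z,\nu}=0$ and that $z$ is orthogonal to every $[\mathbf U_kg]$. Since $\mathcal Z_1$ lies in the module generated by the $\mathbf U_kg$ and $\mathbf U_kg'$, we conclude that $z\in\mathcal Z_2$.

Consequently $e_k=(I-P_{\mathcal N'})\mathbf U_{-k}Z$. This variable is $\mathfrak A_2$-measurable by Lemma A.2, so $e_k\in\mathcal X$. Now (A.4) gives
$$S_{Z,G}=S_{z,\nu}+\sum_{k\ne0}S^{[k]}_{e_k,\,u^\circ-e_*}=0 .$$

**Step 4: identification of $v$.** Put $\mathcal M_2'=[g]\oplus\mathcal M_2$. Subtracting a filter of $G$ removes the $[g]$-component of any element of $\mathcal M_1\cap\mathcal M_2'$. Hence
$$\mathcal M_1\cap\mathcal M'_2=[G]\oplus\mathcal M_0.$$

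Let $F\in L^2(\mathfrak A)$. It is measurable for $\sigma(\omega,\mathcal M_1)$ and for $\sigma(\omega,\omega',\kappa,\mathcal M_2')$. The seeds $\omega',\kappa$ are independent of $(\omega,\mathcal N)$, so they can be dropped from the latter.

Consider the variables $\varphi(X,\omega)\exp(Z-\frac12\mathbb E[Z^2\mid X])$, where $\varphi$ is bounded and $Z\in\mathcal N$ has bounded conditional variance. They span a dense subspace of $L^2(\sigma(\omega,\mathcal N))$. Conditioning on $\omega$ and a submodule of $\mathcal N$ replaces $Z$ by its projection onto that submodule. Von Neumann's theorem on alternating projections therefore gives
$$\mathfrak A\subset\sigma(\omega,G,\mathcal M_0). \tag{A.11}$$

Apply (A.1) with $\mathfrak B=\mathfrak A$ and the observation $r_*$. The resulting $e$ is $\mathfrak A$-measurable and orthogonal to $[G]$. It is orthogonal to $\mathcal M_0$, because $u^\circ$, $d$ and $G$ are. By (A.11) and (A.7), $e\in\mathcal X$. Also $u^\circ-e=(d+qG)/(1-q)$ is orthogonal to $\mathcal X$. Thus $e=e_*$, and
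$$\frac1v=\frac1\varepsilon-\frac1\tau, \tag{A.12}$$
with the convention $1/0=\infty$.

**Step 5: removal of finitely many seeds.** We show that, for every finite $\Lambda\subset\mathbb Z^2$,
$$\mathfrak A\subset\sigma(r_*,\mathcal M_0,\omega_{\Lambda^c}). \tag{A.13}$$
By (A.11), any $F\in L^2(\mathfrak A)$ can be written as $\varphi(X,\omega,r_*,\mathcal M_0)$. Both $r_*$ and $\mathcal M_0$ are functions of $(X,r,\mathcal M_2)$.

Fix a site $h$. It is marked with positive probability, and on that event $\alpha$ is a function of $(X,\kappa,\omega',r,\omega_{\{h\}^c})$. Fix typical values of $(\kappa,\omega')$ for which $h$ is marked. Since $F$ is $\mathfrak A_2$-measurable, Fubini's theorem shows that $F$ is a function of $(X,r,\mathcal M_2,\omega_{\{h\}^c})$.

Given $(X,r,\mathcal M_2,\omega_{\Lambda^c})$, the vector $\omega_\Lambda$ has a positive density. Indeed, it affects finitely many pixels, and these are observed in independent Gaussian noise. Hence $\omega_\Lambda\mapsto\varphi$ is, up to Lebesgue-null sets, independent of each coordinate. It is therefore constant almost everywhere, which proves (A.13).

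**Step 6: distant seeds carry little information.** Fix $X$, and write $u$ for $u^X$. Let $\Lambda$ be a growing square, and let $\Lambda'$ and $\Lambda''$ be its enlargements by $\rho$ and $2\rho$. Compare the observations
$$O_0=(r_*)_\Lambda,\qquad O_1=(r_*,\omega_{(\Lambda')^c}).$$
Given $\omega_{(\Lambda')^c}$, both are Gaussian observations of $u_{\Lambda''}$. Their precision matrices are $P_0=K_\Lambda(\tau)^{-1}$, padded with zeros, and $P_1=K_{\Lambda''}(1/\tau)\succeq P_0$. The conditioning variables are independent of $(\omega_{\Lambda'},O_0)$. By (A.2) and Szegő's theorem,
$$I(u_\Lambda;O_1\mid O_0)\le I(\omega_{\Lambda'};O_1)-I(\omega_{\Lambda'};O_0)\le\tfrac12\|S\|_\infty\operatorname{tr}(P_1-P_0)=o(|\Lambda|).$$

Add an independent observation of $u_\Lambda$ with precision $\gamma I$. Let $E_i(\gamma)$ be the error covariance given this observation and $O_i$. Then $E_0(\gamma)\succeq E_1(\gamma)$. For any $\gamma_0>0$, (A.2) and the chain rule give
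$$\int_0^{\gamma_0}\operatorname{tr}\big(E_0(\gamma)-E_1(\gamma)\big)\,d\gamma\le2I(u_\Lambda;O_1\mid O_0).$$
So $E_0(\gamma)-E_1(\gamma)$ is small for suitable $\gamma=\gamma_\Lambda\le\gamma_0$.

The module $\mathcal M_0$ is independent of $(\omega,G)$ by Step 3. Hence (A.13) gives $K_\Lambda(\varepsilon)\succeq E_1(\gamma)$. On the other hand, $E_0(\gamma)\succeq K_\Lambda(\mathcal E[\tilde\tau])$, where $1/\tilde\tau=1/\tau+\gamma_0$. By (A.3),
$$\varepsilon\ge\mathcal E[\tilde\tau]. \tag{A.14}$$

**Step 7: conclusion.** Let $\eta=\sigma^2-\sigma'^2$. Since $\tau$ is bounded, $\tilde\tau\ge\tau-\eta$ for small $\gamma_0$. By (A.12), (A.14) and Lemma 2.1,
$$\frac1v\le\frac1{\mathcal V[\tilde\tau]}+\gamma_0\le\frac1{\mathcal V[\tau-\eta]}+\gamma_0 .$$
Letting $\gamma_0\to0$ gives $v\ge\mathcal V[\tau-\eta]$. By (A.10), $\tau-\eta\ge\Psi_{\sigma'}[\tau-\eta]$, and so $\tau-\eta\ge\tau^-_{\sigma'}$. Now (A.14) gives $\varepsilon\ge\mathcal E[\tau^-_{\sigma'}]$, and (A.9) completes the proof. ∎

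### A.6 Proof of Theorem 3.1

Let $\tau\ge\sigma_0^2$ be admissible. Observe $K_\Lambda(\tau)^{-1/2}u^X_\Lambda$ in white noise of variance $1/\gamma$, where $\gamma\le1$. The density $\pi_\gamma$ of the observation is log-concave, because convolution preserves log-concavity. Hence the posterior covariance satisfies
$$C_\gamma=\gamma^{-1}I+\gamma^{-2}\nabla^2\log\pi_\gamma\preceq\gamma^{-1}I.$$
By (A.2),
$$\frac d{d\gamma}(\gamma\,\mathbb EC_\gamma)=\mathbb E[C_\gamma-\gamma C_\gamma^2]\succeq0.$$
Thus $E_\Lambda(c\tau)\preceq cE_\Lambda(\tau)$ for $c\ge1$. By (A.3) and (2.2),
$$\mathcal E[c\tau]\le c\,\mathcal E[\tau],\qquad\mathcal V[c\tau]\le c\,\mathcal V[\tau]. \tag{A.15}$$

Let $\sigma_0<\sigma'\le\sigma$ and $c=\operatorname{ess\,sup}(\tau^+_\sigma/\tau^-_{\sigma'})\ge1$. Monotonicity and (A.15) give
$$\tau_\sigma^+\le c\,\tau^-_{\sigma'}-(c\sigma'^2-\sigma^2).$$
Since $\tau^-_{\sigma'}$ is bounded, the definition of $c$ forces $c\le\sigma^2/\sigma'^2$.

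Taking $\sigma'=\sigma$ proves uniqueness. In general we obtain $M^+(\sigma)\le(\sigma/\sigma')^2M^-(\sigma')$. Letting $\sigma'\uparrow\sigma$ in Theorem 2.2 and using Theorem 2.1 gives the limit of the risk and (2.4).

Finally, let $c_t=\operatorname{ess\,sup}(\tau_t/\tau_\sigma^+)$. By (A.15),
$$c_{t+1}-1\le\big(1-\sigma^2/\|\tau^+_\sigma\|_\infty\big)(c_t-1),\qquad M^+(\sigma)\le\iint\mathcal E[\tau_t]\le c_tM^+(\sigma).\qquad∎$$

### A.7 Proof of Theorem 3.2

**Stability.** In white noise of variance $t$, soft thresholding at $\sqrt{2t\log(1/p)}$ has risk at most $t(1+2\log(1/p))$ at every value. Its risk at zero is at most $pt$. So $\mathcal E[t]\le\lambda t/\bar\ell$, and
$$\|\Psi_\sigma[\tau]\|_\infty\le\sigma^2+\frac{(\bar\ell-1)\lambda}{\bar\ell-\lambda}\|\tau\|_\infty\le\sigma^2+\lambda\|\tau\|_\infty .$$
Since $\mathcal E[\tau]\le\tau$, this proves the bound on $M^+$.

It also shows that $\Psi_\sigma$ preserves the set $\mathcal I=\{\sigma^2/2\le\tau\le\sigma^2/(1-\lambda)\}$. On $\mathcal I$, the ratio $\mathcal E/\tau=\mathcal V/(\mathcal V+\tau)$ stays away from one. Thus $\mathcal V$ is a Lipschitz function of the pair $(\mathcal E,\tau)$. Here and below, constants do not depend on $\sigma$.

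**Known support.** Let $\mathcal E^\circ,\mathcal V^\circ,\Psi^\circ$ be the maps obtained when the denoiser is told the support $J$ of the image. They are bounded above by $\mathcal E,\mathcal V,\Psi_\sigma$. Given $J$, the image is log-concave, so the proofs of monotonicity and of (A.15) apply to them.

If $\tau,\tau'\in\mathcal I$ and $\tau'\le c\tau$ with $c\geq1$, it follows that
$$\Psi^\circ[\tau']\le(1+\lambda(c-1))\Psi^\circ[\tau].$$
Hence $(\Psi^\circ)^t(\mathcal I)$ has $L^\infty$-diameter at most $C\lambda^t\sigma^2$.

On $\mathcal I$, the posterior covariances given $J$ have norm $O(\sigma^2)$. For $\tau\le\tau'$, (A.2) and Szegő's theorem give
$$\iint(\mathcal E^\circ[\tau']-\mathcal E^\circ[\tau])\le C\sigma^4\iint\Big(\frac1\tau-\frac1{\tau'}\Big).$$
Comparing two arbitrary elements with their maximum shows that $\mathcal E^\circ$ and $\Psi^\circ$ are uniformly Lipschitz in $L^1$ on $\mathcal I$.

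**Unknown support.** Fix $c>1$. By (A.2) and the chain rule,
$$\frac12\int_{1/c}^1\operatorname{tr}\Big[K_\Lambda(\tau)^{-1}(E_\Lambda-E^\circ_\Lambda)(\tau/\gamma)\Big]d\gamma$$
is the information about $J_\Lambda$ gained by lowering the noise from $c\tau$ to $\tau$. It is at most $|\Lambda|$ times the conditional entropy of one support bit, given its pixel in noise of variance $c\sigma^2/(1-\lambda)$. This entropy tends to zero as $\sigma\to0$, since the amplitudes have no atom at zero.

Let $\Lambda$ grow, and use $\mathcal E[\tau]\le\mathcal E[\tau/\gamma]$ and $\mathcal E^\circ[\tau/\gamma]\le c\,\mathcal E^\circ[\tau]$. We obtain
$$\iint(\mathcal E[\tau]-c\,\mathcal E^\circ[\tau])\le o(\sigma^2).$$
Since $c>1$ is arbitrary, $\|\mathcal E[\tau]-\mathcal E^\circ[\tau]\|_{L^1}=o(\sigma^2)$ uniformly on $\mathcal I$.

**Conclusion.** Take $\sigma'=\sigma(1-\sigma)$. For small $\sigma$, both $\tau^+_\sigma$ and $\tau^-_{\sigma'}$ lie in $\mathcal I$. They are fixed points of $\Psi^\circ$ up to $o(\sigma^2)$ in $L^1$. By the Lipschitz bound, the same is true for $(\Psi^\circ)^t$ with $t$ fixed. The diameter bound, with $t$ arbitrarily large, gives
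$$\|\tau_\sigma^+-\tau^-_{\sigma'}\|_{L^1}=o(\sigma^2),\qquad M^+(\sigma)-M^-(\sigma')=o(\sigma^2).$$

Finally, $M^+(\sigma)$ is at least $p$ times the scalar denoising risk of an amplitude at noise variance $\sigma^2$. The amplitude has finite variance and finite differential entropy, so this risk is at least a positive multiple of $\sigma^2$ for small $\sigma$. Theorems 2.1 and 2.2 complete the proof. ∎
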